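\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\pp}{\mathscr{P}}
\newcommand{\vv}{\mathscr{V}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\rd}{{\rr^d}}
\newcommand{\hm}{{\hat m}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\flow}{\mathsf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Stabilization of the continuity equation by one bounded plane wave: logarithmic steering time and the exact domain of exponential convergence}
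\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuity equation in $\rd$, $d\ge2$, with a compact control set and uniformly Lipschitz velocity fields. One plane wave with bounded gradient and adjustable frequency brings every measure of finite second moment and finite Riesz energy within Wasserstein distance $\eps$ of any target in time $O(\log(1/\eps))$, provided that the target has a finite moment of order greater than two. For thick targets, which include Gaussians and densities bounded below on a box, we construct a stationary sample-and-hold feedback depending only on the target. It is Lyapunov stable. With sampling steps that decrease fast enough, it attracts all non-atomic measures, and it attracts those of finite energy exponentially. If the target itself has finite energy, no uniformly Lipschitz system can enlarge either class. For a generic continuous target density, uniformly smooth fields cannot give an exponential rate from a given compactly supported measure.
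\end{abstract}

\section{Introduction}

We ask how fast, and from which initial distributions $m_*$, the solution of the controlled non-local continuity equation
\[
\partial_t m_t+\div\big(f(x,m_t,u)m_t\big)=0
\]
can be driven to a prescribed probability measure $\hm$ by bounded controls. As in~\cite{Volkov}, the control $u$ ranges over a compact set, and $f$ is Lipschitz in $x$ and $m$ uniformly in $u$. The question of speed needs such a bound, since a driftless system with unbounded inputs can be accelerated at will.

In finite dimensions, Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS} built stabilizing feedbacks from control-Lyapunov functions and the extremal shift of Krasovskii and Subbotin~\cite{KS}. Volkov~\cite{Volkov} transferred this construction to the Wasserstein space; Lyapunov's methods for the uncontrolled equation are developed in~\cite{AV}. The stabilization considered in~\cite{Volkov} concerns all initial measures, and it is therefore possible only for Dirac targets. Indeed, a Dirac measure remains a Dirac measure, so its distance to $\hm$ is never less than the standard deviation of $\hm$. For a spread-out target, the domain of attraction and the attainable rate remain to be determined.

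Several results bear on this problem. Approximate controllability by Lipschitz fields, with no bound on the Lipschitz constant, is proved in~\cite{DMR}, and by neural fields in~\cite{RBZ}. Pogodaev and Rossi~\cite{PR} reduce an error $\eps$ to $O(\eps^{1+\kappa})$ by localized controls, for initial data very close to Lipschitz deformations of the reference measure. They also point out the obstruction caused by atomic and nearly atomic measures. Exponential stabilization is known locally for Wasserstein gradient flows~\cite{KMP}, and for regular densities under a feedback that divides by the density and has no uniform bound~\cite{ECB}. The Lipschitz cost of a given smooth monotone transport map is logarithmic in its distortion~\cite{TRZM}, and the minimal time of approximation by flows is studied in~\cite{CLLS}. Finally, mixing flows give exponential convergence without feedback~\cite{ACM,DKK}. The finite energy condition used below appears already in~\cite{DKK}. There, however, the limit is the equilibrium state of the flow and is not prescribed.

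We show that a single plane wave,
\[
f^\circ(x,u)=a+w\,\frac{\sin(\kappa\,\xi\cdot x+b)-\sin b}{\kappa},\qquad |a|,|w|\le1,\quad|\xi|=1,\quad\kappa\in[0,\infty],
\]
is enough. Its control set is compact and finite-dimensional, and its Lipschitz constant is~$1$. We say that $m$ has \emph{finite energy} if $\iint|x-y|^{-\alpha}m(dx)m(dy)<\infty$ for some $\alpha>0$. For $d\ge2$ and initial measures with finite second moment, we prove the following.
\begin{enumerate}
\item Any target with a finite moment of order greater than two is reached, up to an error $\eps$, in time $O(\log(1/\eps))$ from any measure of finite energy (Theorem~\ref{thm:steer}). In general, no Lipschitz system improves this order.
\item If the target is thick (Definition~\ref{dfn:thick}) and has finite energy, then $m_*$ can be driven to it if and only if $m_*$ has no atoms. It can be driven exponentially if and only if it has finite energy (Theorem~\ref{thm:iff}). The ``only if'' parts hold for every system of the class considered in~\cite{Volkov}.
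\item For a thick target, one stationary feedback gives Lyapunov stability, attraction of all non-atomic measures, and exponential attraction of all measures of finite energy (Theorem~\ref{thm:global}). A small constant sampling step gives any prescribed accuracy, and decreasing steps give convergence.
\item For a generic continuous target density on a cube, no system with uniformly bounded derivatives of each order converges exponentially from a given compactly supported measure (Theorem~\ref{thm:smooth}). Thus, unbounded frequencies are necessary.
\end{enumerate}
The first two results allow a smooth non-local drift that the wave is strong enough to compensate. The third is proved for the wave without drift. As in~\cite{CLSS,Volkov}, the feedback need not be continuous.

We now outline the contents.

Section~\ref{sec:prelim} fixes the notation, introduces the wave system and recalls the extremal shift.

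In Section~\ref{sec:depth}, we measure how close a distribution is to having atoms and derive the necessary conditions.

Section~\ref{sec:rearr} contains the basic construction. Conjugation by a periodic squeeze amplifies a weak field exponentially, so that $N$ particles can be rearranged in time $O(\log N)$. An analogous conjugation underlies distortion in transformation groups~\cite{CF}.

Section~\ref{sec:local} shows how to rearrange a measure without leaving a small neighborhood of a thick target.

The feedback is constructed in Section~\ref{sec:global}. It uses a sequence of remaining-time functions in place of a control-Lyapunov function.

Section~\ref{sec:smooth} treats smooth vector fields.

\section{Preliminaries}\label{sec:prelim}
\subsection{General notions}

Throughout, $d\ge2$. Our notation is as follows.
\begin{itemize}
\item $e_1,\dots,e_d$ is the standard basis of $\rd$, and $x_l=x\cdot e_l$.
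\item $\pp_2(\rd)$ is the space of probability measures with finite second moment, $W_2$ is the Wasserstein distance, and $\vs(m)\triangleq(\int|x|^2m(dx))^{1/2}$.
\item $g\sharp m$ is the push-forward of $m$ by $g$.
\item $\ball_r(\cdot)$ is a closed ball in $\rd$ or in $\pp_2(\rd)$. For $E\subseteq\rd$, we put $E^H\triangleq\{x:\dist(x,E)\le H\}$.
\item A \emph{coupling} of $\mu$ and $\nu$ is a pair of random vectors $(X,Y)$ with these laws, and $\|X\|\triangleq(\EE|X|^2)^{1/2}$.
\item $C$ and $c$ are positive constants that may change from line to line. They depend only on $d$ and the target $\hm$, and in this section also on $f$.
\end{itemize}
Recall that closed balls of $\pp_2(\rd)$ are compact in the narrow topology and that $W_2$ is narrowly lower semicontinuous~\cite{AGS}.

\begin{dfn}
Measures $\mu$ and $\nu$ are \emph{$(H,p)$-close} if they have a coupling with $\PP(|X-Y|>H)\le p$.
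\end{dfn}

\begin{rmk}\label{rmk:strassen}
By Strassen's theorem~\cite{Strassen}, this holds if and only if $\mu(E)\le\nu(E^H)+p$ for every closed set $E$.
\end{rmk}

\subsection{Non-local continuity equation and the wave system}

We consider the problem
\begin{equation}\label{eq:sys}
\partial_tm_t+\div\big(f(x,m_t,u)m_t\big)=0,\qquad m_0=m_*\in\pp_2(\rd),
\end{equation}
always under the following assumption from~\cite{Volkov}.

\begin{ass}\label{ass:lip}
The control set $U$ is a compact metric space, $f$ is continuous in $u$, and
$|f(x,\mu,u)-f(y,\nu,u)|\le C_0\big(|x-y|+W_2(\mu,\nu)\big)$.
\end{ass}

A \emph{partition} is a sequence $0=t_0<t_1<\dots$ tending to infinity, and its \emph{steps} are the numbers $t_{i+1}-t_i$. A \emph{control} is a $U$-valued function that is constant on the intervals $[t_i,t_{i+1})$ of some partition. A \emph{feedback} is a function $k:\pp_2(\rd)\to U$. Together with a partition, it generates the trajectory that uses the control $k(m_{t_i})$ on $[t_i,t_{i+1})$.

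Every control generates a unique solution $m_t=\flow_t\sharp m_*$, where $\flow_t$ is the flow of $\dot x=f(x,m_t,u(t))$; see~\cite{AV,Volkov}. By Gronwall's inequality, $\flow_t$ and its inverse are $e^{C_0t}$-Lipschitz. Moreover, for a constant control $u$ and $\tau\le1$,
\begin{equation}\label{eq:euler}
\big\|\flow_\tau-\Id-\tau f(\cdot,m_*,u)\big\|_{L^2(m_*)}\le C\tau^2\big(1+\vs(m_*)\big).
\end{equation}

\begin{dfn}
The \emph{wave system} is~\eqref{eq:sys} with $f=f^\circ$ and
\[
u=(a,w,\xi,b,\kappa)\in\ball_1(0)\times\ball_1(0)\times\mathbb{S}^{d-1}\times[0,2\pi]\times[0,\infty].
\]
By continuity, $f^\circ=a+w\,(\xi\cdot x)\cos b$ for $\kappa=0$, and $f^\circ=a$ for $\kappa=\infty$. We denote by $\vv$ the closed convex hull of the fields $f^\circ(\cdot,u)$ in the topology of locally uniform convergence, and put $\|v\|_\vv\triangleq\inf\{\lambda>0:v\in\lambda\vv\}$.
\end{dfn}

The set $\vv$ is symmetric and compact. Its elements are $1$-Lipschitz and satisfy $|v(0)|\le1$. Note that $\|\Id\|_\vv\le d$. Suppose that $v(x)=\operatorname{Re}\int e^{i\zeta\cdot x}z(\zeta)\lambda(d\zeta)$, where $z$ is $\mathbb{C}^d$-valued and integrable with respect to the measure $\lambda$. Writing $v-v(0)$ as a superposition of waves, we obtain a bound of Barron's type~\cite{Barron}:
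\begin{equation}\label{eq:fourier}
\|v\|_\vv\le|v(0)|+2\int|\zeta|\,|z(\zeta)|\,\lambda(d\zeta).
\end{equation}
In particular, let $\phi$ be a smooth compactly supported $\rd$-valued function of $x$, or of one coordinate of $x$. Then, for all $r>0$ and $x^\circ\in\rd$,
\begin{equation}\label{eq:dilate}
v(x)=r\phi\big((x-x^\circ)/r\big)\quad\text{satisfies}\quad\|v\|_\vv\le|v(0)|+C_\phi .
\end{equation}

\begin{dfn}
System~\eqref{eq:sys} is \emph{wave-actuated} if, for each $m$, the closed convex hull of $\{f(\cdot,m,u):u\in U\}$ contains $\vv$.
\end{dfn}

\begin{rmk}
The wave system has this property. So does $f=F(x,m)+(1+M)f^\circ(x,u)$ if $F$ is Lipschitz and $\|F(\cdot,m)\|_\vv\le M$ for all $m$. By~\eqref{eq:fourier}, such an $M$ exists for $F(\cdot,m)=\mathcal K*m$ whenever $\int(1+|\zeta|)|\widehat{\mathcal K}(\zeta)|\,d\zeta<\infty$.
\end{rmk}

\begin{dfn}
A \emph{move} of \emph{duration} $T$ is the flow $(\Phi_t)_{t\in[0,T]}$ of a field that is piecewise constant in time and takes values in $\vv$. We write $\Phi$ for $\Phi_T$.
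\end{dfn}

Moves can be concatenated and reversed. The time-$t$ map of a field $v$ is realized by a move of duration $t\|v\|_\vv$. For every move, $\Phi_t$ and its inverse are $e^t$-Lipschitz, and
\begin{equation}\label{eq:displ}
|\Phi_t(x)-x|\le(e^t-1)(1+|x|).
\end{equation}
Hence, a move of duration $\tau\le1$ satisfies
\begin{equation}\label{eq:short}
|\Phi(x)-x-\tau v(x)|\le\tau^2(1+|x|),\qquad x\in\rd,
\end{equation}
where $v\in\vv$ is the time average of its field.

Moves are converted into controls by the extremal shift~\cite{KS}; see~\cite{Averboukh,Volkov} for its use in the Wasserstein space. We call $u\in U$ \emph{extremal} for the pair $(m,\nu)$ if it minimizes $\EE\,(X-Y)\cdot f(X,m,u)$ for some optimal coupling $(X,Y)$ of $m$ and $\nu$.

\begin{lmm}\label{lmm:shift}
Let the system be wave-actuated, and let $m'$ be obtained from $m$ by applying, for time $\tau\le1$, a control that is extremal for $(m,\nu)$. If a continuous map $\Phi$ satisfies~\eqref{eq:short} for some $v\in\vv$, then
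\[
W_2^2(m',\Phi\sharp\nu)\le(1+2\tau)W_2^2(m,\nu)+C\tau^2\big(1+\vs(m)+\vs(\nu)\big)^2 .
\]
\end{lmm}

\begin{proof}
Use the coupling $(\flow_\tau(X),\Phi(Y))$. By~\eqref{eq:euler} and~\eqref{eq:short}, its cost is at most
\[
W_2^2(m,\nu)+2\tau\,\EE\,(X-Y)\cdot\big(f(X,m,u)-v(Y)\big)+C\tau^2\big(1+\vs(m)+\vs(\nu)\big)^2 .
\]
By linearity and dominated convergence, $f(\cdot,m,u)$ remains a minimizer over the closed convex hull. So the expectation is at most $\EE\,(X-Y)\cdot(v(X)-v(Y))\le W_2^2(m,\nu)$.
\end{proof}

\begin{crl}\label{crl:track}
For a wave-actuated system, a move of duration $T$ and $\eps>0$, there is a control such that $W_2(m_t,\Phi_t\sharp m_*)\le\eps$ for all $t\in[0,T]$.
\end{crl}

\begin{proof}
Take equal steps $\tau$ and controls that are extremal for $(m_{t_i},\Phi_{t_i}\sharp m_*)$. The squared distances $D_i$ at the times $t_i$ satisfy $D_{i+1}\le(1+M\tau)D_i+M\tau^2$, where $M$ does not depend on $\tau$. The same bound holds at intermediate times. Thus, the squared distance is $O(\tau)$ on $[0,T]$.
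\end{proof}

\section{Concentration depth}\label{sec:depth}

\begin{dfn}
For a probability measure $m$, $r>0$, $\eps\in(0,1)$ and $\alpha\in(0,1]$, put
\begin{gather*}
\omega_m(r)\triangleq(m\otimes m)\{|x-y|\le r\},\qquad I_\alpha(m)\triangleq\iint\frac{m(dx)\,m(dy)}{|x-y|^\alpha},\\
\ell(m,\eps)\triangleq\inf\big\{s\ge\log(1/\eps):\ \omega_m(e^{-s})\le\eps\big\}\in(0,\infty].
\end{gather*}
We call $\ell$ the \emph{concentration depth}.
\end{dfn}

The depth does not decrease when $\eps$ decreases. It is finite for all $\eps$ exactly when $m$ is non-atomic. Since $\omega_m(r)\le I_\alpha(m)r^\alpha$, we have
\begin{equation}\label{eq:depth.energy}
\ell(m,\eps)\le\alpha^{-1}\big(\log(1/\eps)+\log^+I_\alpha(m)\big).
\end{equation}
Conversely, $\omega_m(r)=O(r^\alpha)$ implies $I_{\alpha'}(m)<\infty$ for all $\alpha'<\alpha$.

\begin{lmm}\label{lmm:depth}\mbox{}
\begin{enumerate}
\item If $\Phi$ and $\Phi^{-1}$ are $e^T$-Lipschitz, then $\omega_m(e^{-T}r)\le\omega_{\Phi\sharp m}(r)$ and $\ell(\Phi\sharp m,\eps)\le\ell(m,\eps)+T$.
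\item $\omega_\mu(r)\le\omega_\nu(3r)+2r^{-2}W_2^2(\mu,\nu)$.
\end{enumerate}
\end{lmm}

\begin{proof}
The first statement follows from the definitions. For the second, take two independent copies of an optimal coupling and apply Chebyshev's inequality to $|X-Y|$ in each.
\end{proof}

The next statement limits the speed of every system under consideration.

\begin{prp}\label{prp:limit}
Let $m_t$ be a trajectory of a system satisfying Assumption~\ref{ass:lip}. If $W_2(m_T,\hm)\le\eps$, then
\begin{equation}\label{eq:limit}
\omega_{m_*}\big(\sqrt\eps\,e^{-C_0T}\big)\le\omega_\hm(3\sqrt\eps)+2\eps .
\end{equation}
Consequently:
\begin{enumerate}
\item if $\hm$ is non-atomic and $m_t\to\hm$, then $m_*$ is non-atomic;
\item if $I_{\hat\alpha}(\hm)<\infty$ and $\eps$ is small, then reaching $\ball_\eps(\hm)$ takes time at least $C_0^{-1}\big(\ell(m_*,\eps^{\hat\alpha/3})-\log(1/\eps)\big)$;
\item if $I_{\hat\alpha}(\hm)<\infty$ and $W_2(m_t,\hm)\le Me^{-\lambda t}$ for all $t$, then $I_\alpha(m_*)<\infty$ for all $\alpha<\hat\alpha\lambda/(2C_0+\lambda)$.
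\end{enumerate}
\end{prp}

\begin{proof}
Inequality~\eqref{eq:limit} is Lemma~\ref{lmm:depth} with $r=\sqrt\eps$. Letting $\eps\to0$ gives statement~1. If $I_{\hat\alpha}(\hm)<\infty$ and $\eps$ is small, the right-hand side of~\eqref{eq:limit} is at most $C\eps^{\hat\alpha/2}\le\eps^{\hat\alpha/3}$, which gives statement~2. Substituting $\eps=Me^{-\lambda T}$ and varying $T$, we get $\omega_{m_*}(r)=O(r^{\hat\alpha\lambda/(2C_0+\lambda)})$.
\end{proof}

\begin{rmk}\label{rmk:log}
If $\hm$ has a bounded density and $m_*$ is uniform on a unit segment, then~\eqref{eq:limit} gives $C_0T\ge\frac12\log(1/\eps)-C$.
\end{rmk}

\section{Rearrangement in logarithmic time}\label{sec:rearr}

Collapsing a measure into clusters and then steering the clusters is a known scheme~\cite{DMR,RBZ}, and so is using one coordinate to decide how to change another~\cite{RBZ}. What matters here is that the time is logarithmic in the number of clusters and that no point is displaced much more than the clusters have to be.

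\begin{lmm}\label{lmm:points}
Let $N\ge2$, $n\le N$ and $0<H\le N$. Let the points $x^i,y^i\in\rd$, $i=1,\dots,n$, satisfy
\[
|x^i-y^i|\le H,\qquad|x^i_d-x^j_d|\ge1/N,\qquad|y^i_1-y^j_1|\ge1/N\quad(i\ne j).
\]
Then there is a move of duration at most $C\log N$ such that $\Phi(x^i)=y^i$ for all $i$ and $|\Phi_t(x)-x|\le CH$ for all $x$ and $t$. Here $C$ depends only on $d$.
\end{lmm}

\begin{proof}
Suppose that $l\ne l'$ and that the current $l'$-th coordinates $\lambda_i$ of the points are $1/N$-separated. We will change their $l$-th coordinates from $x^i_l$ to $y^i_l$ by a move of duration $C\log N$ that alters only the $l$-th coordinate of any point, and by at most $4\pi H$. The lemma follows by doing this for $l=1,\dots,d-1$ with $l'=d$, and then for $l=d$ with $l'=1$.

Fix $b\in\{0,\pi\}$ and $G\in C_c^\infty(\rr)$. Put $\theta=x_l/H-b$ and $z=\tan(\theta/2)$, and consider the fields
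\[
v_1(x)=-H\sin\theta\;e_l\in\vv,\qquad v_2(x)=e^{-\tau}H\,G(x_{l'})(1+\cos\theta)\,e_l .
\]
Both vanish on the hyperplanes $\theta\in\pi+2\pi\mathbb Z$, so each point stays in its slab of width $2\pi H$. Inside a slab, they act by $\dot z=-z$ and $\dot z=e^{-\tau}G(x_{l'})$, respectively. Apply $v_1$ for time $\tau$, then $v_2$ for time $1$, and then $-v_1$ for time $\tau$. The resulting map is exactly
\begin{equation}\label{eq:shear}
z\mapsto z+G(x_{l'}).
\end{equation}

For each $i$, choose $b_i\in\{0,\pi\}$ such that $x^i_l/H-b_i$ is within $\pi/2$ of $2\pi\mathbb Z$. For $b=b_i$, the values $x_l^i$ and $y_l^i$ lie in the same slab, and their coordinates $z_i$ and $z_i'$ have modulus at most $\tan(\pi/4+1/2)<4$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and put
\[
G_b(\lambda)=\sum_{i:\,b_i=b}(z_i'-z_i)\,\chi\big(N(\lambda-\lambda_i)\big).
\]
Map~\eqref{eq:shear} with $G=G_b$ makes the required change for the points with $b_i=b$ and fixes the other points. We use it for $b=0$ and then for $b=\pi$. Since $\int(1+|\zeta|)|\widehat{G_b}(\zeta)|\,d\zeta\le CN^2$, estimate~\eqref{eq:fourier} gives $\|v_2\|_\vv\le Ce^{-\tau}(1+H)N^2$. This is at most $1$ for $\tau=C\log N$.
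\end{proof}

Now, we pass to measures. The third property below bounds the duration by the depth of \emph{every} intermediate state. This will let the feedback work without memory.

\begin{lmm}\label{lmm:rearr}
There are $\beta_0$ and $C$, depending only on $d$, with the following property. Let $0<\beta\le\beta_0$, $\zeta=\beta^{2d+2}$ and $H\in[\beta,1/\beta]$. Suppose that $\mu$ and $\nu$ are $(H,p)$-close, $\mu\{|x|>1/\beta\}\le p$ and $\ell(\mu,\zeta^2)<\infty$. Then there is a move $\Theta$ of duration $T$ such that
\begin{enumerate}
\item $|\Theta_t(x)-x|\le CH$ for all $x$ and $t$;
\item $\Theta\sharp\mu$ and $\nu$ are $(C\beta,2p+C\beta)$-close;
\item $T\le C\,\ell(\Theta_t\sharp\mu,\zeta^2)$ for every $t\in[0,T]$.
\end{enumerate}
\end{lmm}

\begin{proof}
\textbf{Step 1: the grid.} Let $\eta$ be the largest integer power of $2$ such that $\eta\le\zeta^2$ and $\omega_\mu(\sqrt d\,\eta)\le\zeta$. Put $L=\lceil2/\eta^2\rceil+2$. Choose an orthonormal basis $o_1,\dots,o_d$ for which the vector $(o_l\cdot e_d)_{l=1}^d$ is proportional to $(1,L,\dots,L^{d-1})$. Divide $\rd$ into a grid of half-open cubic cells of side $\eta$ with edges along this basis. The \emph{core} of a cell is the concentric closed cube of side $(1-\eta)\eta$. By averaging over translations of the grid, we may assume that the $\mu$-mass outside the cores is at most $d\eta$. Each cell is within $2\sqrt d\,\eta$ of at most $C$ cells, so
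\begin{equation}\label{eq:cells}
c\,\omega_\mu(2\sqrt d\,\eta)\le\sum_{\text{cells }Q}\mu(Q)^2\le\omega_\mu(\sqrt d\,\eta)\le\zeta .
\end{equation}

Let $(X,Y)$ be a coupling that realizes the closeness of $\mu$ and $\nu$. Let $\mathcal G$ be the event that $|X|\le1/\beta$, $|X-Y|\le H$ and $X$ lies in a core. Then $\PP(\mathcal G^c)\le2p+d\eta$. Denote by $Q_1,\dots,Q_n$ the cells with $\mu_i\triangleq\PP(\mathcal G,X\in Q_i)>0$, and by $x^i$ their centers. The indices of these cells differ by at most $L-1$ in each direction. Hence, $n\le L^d$. By the choice of the basis, the numbers $x^i_d$ are $\eta/(\sqrt dL^{d-1})$-separated.

\textbf{Step 2: the destinations.} Choose $y^1,\dots,y^n$ independently, where $y^i$ has the law of $Y$ conditioned on $\mathcal G\cap\{X\in Q_i\}$. Almost surely, $|x^i-y^i|\le H+\sqrt d\,\eta$ and $|y^i|\le2/\beta$. The random measure $\nu''=\sum_i\mu_i\delta_{y^i}$ has mean $\nu'=\PP(\mathcal G,Y\in\cdot\,)$. Divide $\ball_{2/\beta}(0)$ into at most $C\beta^{-2d}$ Borel sets $P$ of diameter at most $\beta$. By independence, the Cauchy--Schwarz inequality and~\eqref{eq:cells},
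\[
\EE\sum_P|\nu''(P)-\nu'(P)|\le\sum_P\Big(\sum_i\mu_i^2\,\PP(y^i\in P)\Big)^{1/2}\le\big(C\beta^{-2d}\zeta\big)^{1/2}\le C\beta .
\]
Fix a realization for which the sum is at most $C\beta$. Then all but $C\beta$ of the mass of $\nu''$ can be matched with $\nu'$ within distance $\beta$.

Number the points so that $y^1_1\le\dots\le y^n_1$, and put $\tilde y^i=y^i+(i\eta/n)e_1$. Lemma~\ref{lmm:points} applies to $x^i$ and $\tilde y^i$, with $N=\eta^{-C}$ and with $(\sqrt d+2)H$ in place of $H$. It gives a move $\Phi$ of duration $T_1\le C\log(1/\eta)$.

\textbf{Step 3: the move.} Let $x^\circ$ be the center of some cell, and put $\theta_l=2\pi\,o_l\cdot(x-x^\circ)/\eta$. For $l=1,\dots,d$, apply the field $-(\eta/2\pi)\sin\theta_l\;o_l\in\vv$ for time $\tau=T_1+\log(2/\eta)$. Then apply $\Phi$. This defines $\Theta$, and its duration satisfies $T\le C\log(1/\eta)$.

The $l$-th field preserves every cell and multiplies $\tan(\theta_l/2)$ by $e^{-\tau}$. On the cores, $|\tan(\theta_l/2)|\le1/\eta$. Thus, the $d$ fields bring each core within $\sqrt d\,e^{-\tau}$ of its center. During $\Phi$, its image stays within $\sqrt d\,\eta/2$ of the image of the center. In particular, the core of $Q_i$ ends within $C\eta$ of $y^i$. Properties~1 and~2 follow.

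\textbf{Step 4: the duration.} If $2\eta>\zeta^2$, then $T\le C\log(1/\zeta^2)$, and property~3 holds by the definition of $\ell$. Otherwise, the maximality of $\eta$ gives $\omega_\mu(2\sqrt d\,\eta)>\zeta$. At all times, the image of every core has diameter at most $\sqrt d\,\eta$. By~\eqref{eq:cells}, for small $\beta_0$,
\[
\omega_{\Theta_t\sharp\mu}(\sqrt d\,\eta)\ge\sum_{\text{cores }Q'}\mu(Q')^2\ge c\zeta-2d\eta>\zeta^2 .
\]
Hence, $\ell(\Theta_t\sharp\mu,\zeta^2)\ge\log\big(1/(\sqrt d\,\eta)\big)\ge\frac12\log(1/\eta)$.
\end{proof}

The mass that Lemma~\ref{lmm:rearr} leaves uncontrolled may lie far away. We bring it back by a contraction at infinity.

\begin{lmm}\label{lmm:tail}
Let $\hm$ have a finite moment of order greater than two. There is $C_1\ge1$ with the following property. If $\eps\in(0,1/2]$ and $\mu\in\pp_2(\rd)$ is $(\eps^{C_1},\eps^{C_1})$-close to $\hm$, then some move $\Gamma$ of duration at most $C\log\big((2+\vs(\mu))/\eps\big)$ satisfies
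\[
W_2(\Gamma\sharp\mu,\hm)\le\eps,\qquad W_2(\Gamma_t\sharp\mu,\hm)\le2W_2(\mu,\hm)+\eps\quad\text{for all }t.
\]
\end{lmm}

\begin{proof}
Let $Y$ have law $\hm$. By the moment assumption, we can take $r=\eps^{-C}\ge2$ with $\|Y\mathbf 1_{|Y|>r-1}\|\le\eps/20$. Choose $C_1$ so that $\beta=\eps^{C_1}$ satisfies $\beta+3r\sqrt\beta\le\eps/4$ for all $\eps\le1/2$.

Let $\psi:\rd\to[0,1]$ be smooth, equal to $1$ on $\ball_1(0)$ and to $0$ outside $\ball_2(0)$. By~\eqref{eq:dilate}, the field $v(x)=-x+x\psi(x/r)$ has $\|v\|_\vv\le C$. Let $\Gamma$ realize its flow up to time $\tau=\log\big(4(1+\vs(\mu))/\eps\big)$. Then $\Gamma$ fixes $\ball_r(0)$ pointwise, and $|\Gamma(x)|\le2r+e^{-\tau}|x|$.

Take a coupling with $\PP(|X-Y|>\beta)\le\beta$. If $|X-Y|\le\beta$ and $|Y|\le r-1$, then $\Gamma(X)=X$. In the remaining cases, $|\Gamma(X)-Y|-e^{-\tau}|X|$ is at most $3r$ when $|Y|\le r-1$, and at most $5|Y|$ when $|Y|>r-1$. Therefore,
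\[
\|\Gamma(X)-Y\|\le\beta+e^{-\tau}\vs(\mu)+3r\sqrt\beta+\eps/4\le\eps .
\]
For the second estimate, apply to an optimal coupling the inequality
\[
|\Gamma_t(x)-x|\le\dist\big(x,\ball_r(0)\big)\le|x-y|+|y|\mathbf 1_{|y|>r}. \qedhere
\]
\end{proof}

\begin{thm}\label{thm:steer}
Let $d\ge2$, let the system be wave-actuated, and let $\hm$ have a finite moment of order greater than two. There is $K$, depending only on $d$ and $\hm$, with the following property. If $m_*\in\pp_2(\rd)$, $\eps\in(0,1/2]$ and $\ell(m_*,\eps^K)<\infty$, then some move, and also some control, brings $m_*$ into $\ball_\eps(\hm)$ in time at most
\[
K\Big(\ell(m_*,\eps^K)+\log\big(1+\vs(m_*)\big)\Big).
\]
If $m_*$ has finite energy, this time is $O(\log(1/\eps))$.
\end{thm}

\begin{proof}
Contract the space by the factor $1+\vs(m_*)$. This is a move of duration at most $d\log(1+\vs(m_*))$. It increases the depth by at most $\log(1+\vs(m_*))$ and produces a measure $\mu$ with $\vs(\mu)\le1$.

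By Chebyshev's inequality, Lemma~\ref{lmm:rearr} applies with $\nu=\hm$, $H=1/\beta$ and $p=(1+\vs(\hm))^2\beta^2$. We take $\beta=\eps^C$ so small that $\Theta\sharp\mu$ satisfies the hypothesis of Lemma~\ref{lmm:tail} for $\eps/2$, and $K$ so large that $\eps^K\le\zeta^2$. Since $\vs(\Theta\sharp\mu)\le C/\beta$, that lemma takes us into $\ball_{\eps/2}(\hm)$ in additional time $C\log(1/\eps)$. It remains to enlarge $K$ and to use Corollary~\ref{crl:track} and~\eqref{eq:depth.energy}.
\end{proof}

Proposition~\ref{prp:limit} and Remark~\ref{rmk:log} show that neither the dependence on the depth nor the logarithm can be avoided.

\section{Local stabilization at a thick measure}\label{sec:local}

The move of Theorem~\ref{thm:steer} may go far from the target even when it starts nearby. For the following targets, we can prevent this.

\begin{dfn}\label{dfn:thick}
A measure $\hm$ is \emph{thick} if it has a finite moment of order greater than two and there is $A\ge1$ with the following property. For every $h\in(0,1/4]$, there is a box $Q=\prod_l[q_l^-,q_l^+]$ such that
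\[
\int\dist(y,Q)^2\,\hm(dy)\le h^2,\qquad\hm\big(\ball_h(x)\big)\ge h^A\quad\text{for all }x\in Q.
\]
\end{dfn}

\begin{rmk}
A measure supported on a box, and bounded below there by a positive multiple of the Lebesgue measure, is thick. No regularity of a density is required. Non-degenerate Gaussians and their finite mixtures are thick as well: take the centered cube of side $C\sqrt{\log(1/h)}$.
\end{rmk}

\begin{prp}\label{prp:local}
Let $\hm$ be thick. There are $\gamma\in(0,1)$, $\rho_*\in(0,1/4]$ and $K$ with the following property. If $0<\eps\le\rho\le\rho_*$, $m\in\ball_\rho(\hm)$ and $\ell(m,\eps^K)<\infty$, then there is a move of duration $T$ such that $\nu_t=\Phi_t\sharp m$ satisfies
\[
W_2(\nu_T,\hm)\le\eps,\qquad W_2(\nu_t,\hm)\le\rho^\gamma,\qquad T\le K\ell(\nu_t,\eps^K)\qquad\text{for all }t\in[0,T].
\]
\end{prp}

\begin{proof}
Put $\gamma=1/(A+2)$ and $h=\rho^{2\gamma}$, so that $\rho\le h$ and $\rho^2/h^2=h^A$. We take $\rho_*$ so small that $h\le1/4$. Let $Q$ be the box corresponding to $h$, and let $P$ be the projection onto it. Put
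\[
R=\eps^{-C_1},\qquad p=5h^2/R^2 .
\]
Let $(X,Y)$ be an optimal coupling of $m$ and $\hm$. Then $\|\dist(Y,Q)\|\le h$ and $\|\dist(X,Q)\|\le2h$. So the event $\mathcal D$ that both distances are at most $R$ has probability at least $1-p$.

\textbf{Step 1: collecting the mass near $Q$.} Fix $\phi\in C_c^\infty((0,3);[0,1])$ equal to $1$ on $[1,2]$, and put
\[
v_r(x)=r\sum_l\Big[\phi\Big(\frac{q_l^--x_l}r\Big)-\phi\Big(\frac{x_l-q_l^+}r\Big)\Big]e_l .
\]
This field is $C$-Lipschitz and vanishes on $Q$, while $\dist(0,Q)\le\vs(\hm)+h$. Hence, $\|v_r\|_\vv\le C$ by~\eqref{eq:dilate}. In unit time, $v_r$ takes a coordinate within $2r$ of $[q_l^-,q_l^+]$ to within $r$ of this interval.

Let $n\ge0$ be the least integer with $2^{n+1}h\ge R$. Apply the time-one maps of $v_r$ for $r=2^nh,\dots,2h,h$. This is a move $\Psi$ of duration $T_0\le C\log(1/\eps)$. Each coordinate of $\Psi_t(x)$ goes monotonically towards that of $P(x)$, and
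\begin{equation}\label{eq:collect}
\begin{gathered}
|\Psi_t(x)-\Psi_{t'}(x)|\le\min\big\{\dist(x,Q),\,3\sqrt dR\big\},\\
|\Psi(x)-P(x)|\le\sqrt d\,h\quad\text{if }\dist(x,Q)\le R .
\end{gathered}
\end{equation}
Put $\mu=\Psi\sharp m$ and $\nu=\Psi\sharp\hm$. For $x\in Q$ we have $|\Psi(y)-x|\le|y-x|$, so $\nu(\ball_h(x))\ge h^A$.

\textbf{Step 2: removing long transport.} We claim that $\mu$ and $\nu$ are $(H,p)$-close with $H=(3\sqrt d+4)h$. The argument follows the idea of the $L^\infty$ transport estimates in~\cite{BJR,JR}. By Remark~\ref{rmk:strassen}, we must prove $\mu(E)\le\nu(E^H)+p$ for closed $E$. Put $F=E\cap Q^{\sqrt dh}$ and $H_0=(1+2\sqrt d)h$.

If $F$ is empty, then $\mu(E)\le p$. If every point of $Q$ is within $H_0+2h$ of $F$, then $\nu(E^H)\ge1-p$. Otherwise, since $Q$ is connected, some $x\in Q$ has $\dist(x,F)=H_0+2h$. The ball $\ball_h(x)$ then lies in $E^H\setminus F^{H_0}$. On $\mathcal D$, we have $|\Psi(X)-\Psi(Y)|\le|X-Y|+2\sqrt d\,h$. Consequently,
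\[
\mu(E)\le\PP(\mathcal D^c)+\PP(|X-Y|>h)+\nu(F^{H_0})\le p+h^A+\nu(F^{H_0})\le p+\nu(E^H).
\]

\textbf{Step 3: rearranging and returning.} Put $\beta=cpe^{-T_0}$ with a small constant $c$. Then $\beta\ge\eps^C$, and we take $K$ so large that $\eps^K\le\zeta^2=\beta^{4d+4}$. Since $\vs(\mu)\le C$, all hypotheses of Lemma~\ref{lmm:rearr} hold. It gives a move $\Theta$ and a coupling $(Z,Y')$ of $\Theta\sharp\mu$ and $\hm$ such that
\[
|Z-\Psi(Y')|\le pe^{-T_0}\quad\text{with probability at least }1-3p .
\]
During $\Psi$ and $\Theta$, the state stays in $\ball_{Ch}(\hm)$.

Next, run $\Psi$ backwards. The particle $Z$ passes through the points $Z_t=\Psi_t(\Psi^{-1}(Z))$, where $t$ decreases from $T_0$ to $0$. On the event above, $|Z_t-\Psi_t(Y')|\le p$, so $|Z_t-Z|\le2p+\dist(Y',Q)$ by~\eqref{eq:collect}. Off this event, $|Z_t-Z|\le3\sqrt dR$. Thus,
\[
\|Z_t-Z\|\le2p+h+3\sqrt dR\sqrt{3p}\le Ch .
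\]
The law of $Z_0$ is $(p,3p)$-close to $\hm$, and $3p\le\eps^{C_1}$. We finish by the move of Lemma~\ref{lmm:tail}, whose duration is at most $C\log(1/\eps)$. The whole curve lies in $\ball_{Ch}(\hm)$, and $Ch\le\rho^\gamma$ if $\rho_*$ is small.

\textbf{Step 4: the duration.} All parts except $\Theta$ together take time at most $C\log(1/\eps)$. In particular, every $\nu_t$ is joined to some measure $\Theta_{t'}\sharp\mu$ by a move of at most this duration. Property~3 of Lemma~\ref{lmm:rearr} and Lemma~\ref{lmm:depth} yield
\[
T\le C\ell(\nu_t,\zeta^2)+C\log(1/\eps)\le K\ell(\nu_t,\eps^K)
\]
for large $K$.
\end{proof}

From now on, $K\ge2$ is a constant that serves both Theorem~\ref{thm:steer} and Proposition~\ref{prp:local}.

\begin{thm}\label{thm:iff}
Let $d\ge2$, let the system be wave-actuated, and let $\hm$ be thick and have finite energy. For $m_*\in\pp_2(\rd)$:
\begin{enumerate}
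\item some control gives $W_2(m_t,\hm)\to0$ if and only if $m_*$ is non-atomic;
\item some control gives $W_2(m_t,\hm)\le Me^{-\lambda t}$ for all $t\ge0$, with some $M,\lambda>0$, if and only if $m_*$ has finite energy.
\end{enumerate}
\end{thm}

\begin{proof}
Necessity is Proposition~\ref{prp:limit}. Let $m_*$ be non-atomic. Put $B=2(1+KC_0)$ and $\rho_j=\rho_*^{B^j}$. By Theorem~\ref{thm:steer}, we reach $\ball_{\rho_0}(\hm)$ at some time $\tau_0$.

Suppose that $m_{\tau_j}\in\ball_{\rho_j}(\hm)$. Take the move of Proposition~\ref{prp:local} with $\rho=\rho_j$ and $\eps=\rho_{j+1}/2$, and prolong it by one unit of time with the zero field. Track it with accuracy $\rho_{j+1}/2$ by Corollary~\ref{crl:track}. The trajectory stays in $\ball_{2\rho_j^\gamma}(\hm)$ and ends in $\ball_{\rho_{j+1}}(\hm)$ at a time $\tau_{j+1}$. By Lemma~\ref{lmm:depth},
\[
\tau_j+1\le\tau_{j+1}\le\tau_j+1+K\big(\ell(m_*,\rho_{j+1}^{2K})+C_0\tau_j\big).
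\]
This proves statement~1. If $m_*$ has finite energy, then~\eqref{eq:depth.energy} gives $\tau_{j+1}\le\frac B2\tau_j+O(B^j)$. Hence, $\tau_{j+1}=O(B^j)=O(\log(1/\rho_j))$, which proves statement~2.
\end{proof}

\section{Global stabilization by a stationary feedback}\label{sec:global}

In this section, we consider the wave system and a thick measure $\hm$. Put $B=10K$ and fix $L_0\ge\log6$ with $3e^{-L_0}\le\rho_*$. Define
\[
L_j\triangleq B^jL_0,\qquad\rho_j\triangleq e^{-L_j},\qquad S_j\triangleq(j+1)L_j\quad(j\ge0),\qquad R_j\triangleq6\rho_{j-1}^\gamma\quad(j\ge1).
\]

\begin{dfn}
A \emph{route of level $j$} is a curve $\nu_t=\Phi_t\sharp\nu_0$, $t\in[0,T]$, generated by a move and ending in $\ball_{\rho_j}(\hm)$. For $j\ge1$, we require in addition that
\[
W_2(\nu_t,\hm)\le(3\rho_{j-1})^\gamma,\qquad T\le K\ell(\nu_t,\rho_j^K)\qquad\text{for all }t\in[0,T].
\]
We denote by $\Sigma_j$ the closure of the set of all pairs $(T-t,\nu_t)$ on such routes, with the narrow topology on measures.
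\end{dfn}

\begin{lmm}\label{lmm:sigma}
Let $(s,\nu)\in\Sigma_j$ and $C_2=2+\vs(\hm)$.
\begin{enumerate}
\item We have $W_2(\nu,\hm)\le\rho_j+C_2(e^s-1)$. If $j\ge1$, then also $W_2(\nu,\hm)\le(3\rho_{j-1})^\gamma$.
\item If $0<\tau<s$ and $\tau\le1$, then $(s-\tau,\Phi\sharp\nu)\in\Sigma_j$ for some continuous map $\Phi$ satisfying~\eqref{eq:short} with some $v\in\vv$.
\item If $j\ge1$ and $s\ge2K^2L_j$, then $\omega_\nu(e^{-s/(2K)})\ge\rho_j^K$.
\end{enumerate}
\end{lmm}

\begin{proof}
Let $(s_n,\nu^n)\to(s,\nu)$, where the pairs $(s_n,\nu^n)$ lie on routes. For these pairs, statement~1 follows from the definition and from~\eqref{eq:displ} applied to the reversed move. It passes to the limit by lower semicontinuity.

For statement~2, let $\Phi^n$ be the map given by the next $\tau$ units of time of the $n$-th route, and let $v^n\in\vv$ be as in~\eqref{eq:short}. By the Arzel\`a--Ascoli theorem, along a subsequence $\Phi^n\to\Phi$ and $v^n\to v\in\vv$ locally uniformly. Since the measures $\nu^n$ are tight, $\Phi^n\sharp\nu^n\to\Phi\sharp\nu$ narrowly.

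For statement~3, note that $\log(1/\rho_j^K)\le s/(2K)<s_n/K\le\ell(\nu^n,\rho_j^K)$ for large $n$. Thus, $\omega_{\nu^n}(e^{-s/(2K)})>\rho_j^K$. It remains to use the upper semicontinuity of the measure of a closed set.
\end{proof}

Define the \emph{remaining time} of level $j$ by
\[
\sigma_j(m)\triangleq\min\big\{s:\ (s,\nu)\in\Sigma_j\ \text{and}\ W_2(m,\nu)\le\rho_j^Ke^{-2s}\ \text{for some }\nu\big\},
\]
with $\min\varnothing=\infty$. The minimum is attained by narrow compactness. The next lemma shows, in particular, that a measure of small depth cannot be captured by a very long route.

\begin{lmm}\label{lmm:clock}
Let $m\in\pp_2(\rd)$ be non-atomic.
\begin{enumerate}
\item $\sigma_0(m)\le K\big(\ell(m,\rho_0^K)+\log(1+\vs(m))\big)$.
\item If $m\in\ball_{3\rho_j}(\hm)$, then $\sigma_{j+1}(m)<\infty$.
\item If $j\ge1$ and $\sigma_j(m)<\infty$, then $\sigma_j(m)\le4K\ell(m,\rho_j^{2K})$.
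\end{enumerate}
\end{lmm}

\begin{proof}
The first two statements follow from Theorem~\ref{thm:steer} and Proposition~\ref{prp:local}. For the third, let $(s,\nu)$ attain $\sigma_j(m)$, and write $\ell=\ell(m,\rho_j^{2K})\ge2KL_j$. If $s<2K^2L_j$, then $s\le K\ell$. Otherwise, put $r=e^{-s/(2K)}$. Lemmas~\ref{lmm:depth} and~\ref{lmm:sigma} give
\[
\omega_m(3r)\ge\omega_\nu(r)-2r^{-2}W_2^2(m,\nu)\ge\rho_j^K-2\rho_j^{2K}>\rho_j^{2K}.
\]
Hence, $s/(2K)\le\ell+\log3\le2\ell$.
\end{proof}

The \emph{level} of a measure is
\[
J(m)\triangleq\sup\big\{j\ge0:\ \sigma_j(m)<\infty\ \text{or}\ m\in\ball_{3\rho_j}(\hm)\big\},
\]
with $\sup\varnothing=-1$. By Lemma~\ref{lmm:sigma},
\begin{equation}\label{eq:level}
J(m)\ge j\ge1\quad\Longrightarrow\quad W_2(m,\hm)\le R_j .
\end{equation}
So $J(m)<\infty$ for $m\ne\hm$. We call $m$ \emph{active} if $j=J(m)\in[0,\infty)$ and $m\notin\ball_{3\rho_j}(\hm)$. By Lemma~\ref{lmm:clock}, every non-atomic measure other than $\hm$ is active.

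Now, we define the feedback. For an active measure $m$ of level $j$, choose a pair $(s,\nu)$ attaining $\sigma_j(m)$ and a control $(a,w,\xi,b,\kappa)$ that is extremal for $(m,\nu)$. Put
\begin{equation}\label{eq:feedback}
\vartheta(m)\triangleq\min\big\{1,e^{-6(s-S_j)}\big\},\qquad\hat k(m)\triangleq\big(\vartheta(m)a,\ \vartheta(m)w,\ \xi,\ b,\ \kappa\big).
\end{equation}
For all other measures, put $\vartheta(m)=0$ and take a control with $a=w=0$. The factor $\vartheta$ slows down the motion along long routes. Because of it, the admissible sampling step will not depend on the initial measure.

\begin{lmm}\label{lmm:step}
There is $c_0\in(0,1)$ with the following property. Put $\delta_j=c_0\rho_j^{2K}e^{-6S_j}$, and fix an integer $q\ge1$ with $\gamma B^{q-1}\ge2$. Let $m'$ be obtained from $m\in\pp_2(\rd)$ by applying $\hat k(m)$ for time $\delta>0$.
\begin{enumerate}
\item If $m$ is active, $J(m)=j$ and $\delta\le\delta_j$, then $\sigma_j(m')\le\sigma_j(m)-\vartheta(m)\delta$.
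\item If $J(m)\ge j\ge0$ and $\delta\le\delta_{j+q}$, then $J(m')\ge j$.
\end{enumerate}
\end{lmm}

\begin{proof}
In the first statement, $m'$ results from applying the extremal control for time
\[
\tau=\vartheta(m)\delta\le c_0\rho_j^{2K}e^{-6s}.
\]
Since $m$ is active, $W_2(\nu,\hm)>2\rho_j$. By Lemma~\ref{lmm:sigma}, $s\ge\rho_j/(2C_2)>\tau$ for small $c_0$, and $1+\vs(m)+\vs(\nu)\le Ce^s$. Take $\Phi$ from the same lemma and put $D=\rho_j^{2K}e^{-4s}$. For small $c_0$, Lemma~\ref{lmm:shift} gives
\[
W_2^2(m',\Phi\sharp\nu)\le(1+2\tau)D+C\tau^2e^{2s}\le(1+4\tau)D\le\rho_j^{2K}e^{-4(s-\tau)} .
\]
Thus, $\sigma_j(m')\le s-\tau$.

For the second statement, suppose first that $J(m)<j+q$. Then either $m'=m$, or the first statement applies at the level $J(m)$. If $J(m)\ge j+q$, then~\eqref{eq:level} gives $W_2(m,\hm)\le R_{j+q}\le6\rho_j^2\le\rho_j$. By~\eqref{eq:displ}, $W_2(m',m)\le C_2(e^\delta-1)\le\rho_j$, so $m'\in\ball_{3\rho_j}(\hm)$.
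\end{proof}

We are ready to prove the main theorem.

\begin{thm}\label{thm:global}
Let $d\ge2$ and let $\hm$ be thick. There are $c>0$ and a non-decreasing function $\Delta:(0,1]\to(0,1]$, depending only on $d$ and $\hm$, such that the trajectories of the wave system under feedback~\eqref{eq:feedback} have the following properties.
\begin{enumerate}
\item If $0<r\le\rho_1$, $m_*\in\ball_r(\hm)$ and all steps are at most $\Delta(r)$, then $W_2(m_t,\hm)\le6r^c$ for all $t\ge0$.
\item For every non-atomic $m_*\in\pp_2(\rd)$, there is a bounded function $\mathcal E$ with $\mathcal E(t)\to0$ as $t\to\infty$ and the following property. If $r\in[0,1]$ and
\begin{equation}\label{eq:steps}
t_{i+1}-t_i\le\Delta\big(\max\{r,e^{-t_i}\}\big)\quad\text{for all }i,
\end{equation}
then
\[
W_2(m_t,\hm)\le\max\{\mathcal E(t),\,6r^c\}\quad\text{for all }t\ge0 .
\]
One function $\mathcal E$ serves any bounded set of initial measures on which $\omega_{m_*}(h)\to0$ uniformly as $h\to0$.
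\item If $\alpha\in(0,1]$ and $I_\alpha(m_*)+\vs(m_*)\le E$, then one can take $\mathcal E(t)=Me^{-c\alpha t}$, where $M$ depends only on $\alpha$, $E$, $d$ and $\hm$.
\end{enumerate}
\end{thm}

\begin{proof}
For $r>0$, let $j(r)$ be the least $j\ge1$ with $\rho_j<r$, and put $j(0)=\infty$. Define $\Delta(r)=\delta_{j(r)+q}$. We will take $c\le\gamma/B^2$.

In the first statement, $j=j(r)-1\ge1$ satisfies $J(m_*)\ge j$. By Lemma~\ref{lmm:step}, the level never falls below $j$, even between partition points. Thus, $W_2(m_t,\hm)\le R_j=6\rho_{j+1}^{\gamma/B^2}\le6r^c$.

We turn to the second statement. All measures $m_t$ are non-atomic, and $J(m_*)\ge0$. Put $\tau_0=0$. For $j<j(r)$, let $\tau_{j+1}$ be the first partition point $t_i\ge\max\{\tau_j,L_{j+1}\}$ with $J(m_{t_i})\ge j+1$. We show by induction that these times are finite, and we estimate them.

By~\eqref{eq:steps}, all steps from $\tau_j$ on are at most $\delta_{j+1+q}$. So, from $\tau_j$ on, the level never falls below $j$. Once it is at least $j+1$ at a partition point, it remains so. Let $\Lambda_j$ be the sum of $\vartheta(m_{t_i})(t_{i+1}-t_i)$ over $t_i<\tau_j$. Then $m_{\tau_j}$ is the image of $m_*$ under a move of duration $\Lambda_j$. Put
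\[
\ell_j=\ell(m_*,\rho_j^{2K})+\log\big(1+\vs(m_*)\big).
\]
Let $s_j=\sigma_j(m_{\tau_j})$ if $J(m_{\tau_j})=j$, and let $s_j=0$ otherwise. Lemmas~\ref{lmm:depth} and~\ref{lmm:clock} give
\begin{equation}\label{eq:rec1}
s_j\le4K(\ell_j+\Lambda_j).
\end{equation}

As long as the level at the partition points equals $j$, the state is active, and each step decreases $\sigma_j$ by at least $\vartheta(m_{t_i})(t_{i+1}-t_i)$. These quantities therefore sum to at most $s_j$, while $\vartheta(m_{t_i})\ge\min\{1,e^{-6(s_j-S_j)}\}$. Hence, this phase is finite. Waiting afterwards for a partition point beyond $L_{j+1}$ takes time at most $2L_{j+1}$. Consequently,
\begin{equation}\label{eq:rec2}
\begin{aligned}
\Lambda_{j+1}&\le\Lambda_j+s_j+2L_{j+1}\le\tfrac B2\Lambda_j+4K\ell_j+2L_{j+1},\\
\tau_{j+1}&\le\tau_j+s_j\max\big\{1,e^{6(s_j-S_j)}\big\}+2L_{j+1}.
\end{aligned}
\end{equation}

Recursions~\eqref{eq:rec1} and~\eqref{eq:rec2} give bounds $\tau_j\le T_j$, where $T_j\uparrow\infty$ are finite and depend only on upper bounds for the numbers $\ell_i$. They depend neither on the partition nor on $r$. By~\eqref{eq:level},
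\[
W_2(m_t,\hm)\le R_j\qquad\text{for }t\ge\tau_j,\quad1\le j\le j(r).
\]
For $r>0$, we have $R_{j(r)}=6\rho_{j(r)}^{\gamma/B}\le6r^c$. For $t\le\tau_1$, estimate~\eqref{eq:displ} gives $1+\vs(m_t)\le e^{\Lambda_1}(1+\vs(m_*))$. So we can take $\mathcal E=R_j$ on $[T_j,T_{j+1})$ for $j\ge1$, and a suitable constant on $[0,T_1)$. This proves the second statement, including the uniformity.

In the third statement, \eqref{eq:depth.energy} gives $\ell_j\le2KL_j/\alpha+M_1(\alpha,E)$. Dividing the first line of~\eqref{eq:rec2} by $L_{j+1}=BL_j$, we find that $\Lambda_j\le CL_j/\alpha$ for $j\ge j_0(\alpha,E)$. After increasing $j_0$, we also have $s_j\le CL_j/\alpha\le S_j$ for these $j$. Thus, the exponential factor in~\eqref{eq:rec2} occurs only at the first $j_0$ levels, and we may take
\[
T_j=M_2(\alpha,E)+CL_j/\alpha .
\]
For $t\in[T_j,T_{j+1})$, $j\ge1$, we obtain $\mathcal E(t)=6e^{-\gamma L_{j+1}/B^2}\le Me^{-c\alpha t}$, provided that $c$ is small enough.
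\end{proof}

\begin{rmk}
Every partition with steps at most $\Delta(r)$ satisfies~\eqref{eq:steps}. Statements~1 and~2 are therefore the counterpart, for spread-out targets, of the s-stabilization of~\cite{CLSS,Volkov}. No lower bound on the steps is needed. The choice $r=0$ gives convergence to $\hm$.
\end{rmk}

\begin{rmk}
Let $I_{\hat\alpha}(\hm)<\infty$. By Proposition~\ref{prp:limit}, $\hat k$ attracts every measure that some system satisfying Assumption~\ref{ass:lip} can drive to $\hm$. It does so exponentially whenever some such system can. The rate $c\alpha$ has the best possible order as $\alpha\to0$. Indeed, if $I_{2\alpha}(m_*)=\infty$ and $2\alpha<\hat\alpha$, then every attainable rate satisfies $\lambda\le4C_0\alpha/(\hat\alpha-2\alpha)$.
\end{rmk}

\section{Smooth vector fields}\label{sec:smooth}

We call a system \emph{uniformly smooth} if it satisfies Assumption~\ref{ass:lip} and, for each $k\ge1$, the derivatives of $f$ of order $k$ in $x$ are continuous in $x$ and bounded uniformly in $x$, $m$ and $u$. Examples are the wave system with bounded frequencies, and control-affine systems with bounded inputs and finitely many smooth fields with bounded derivatives.

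Let $\mathscr X$ be the set of continuous strictly positive probability densities on $[0,1]^d$, with the uniform metric. It is a Baire space, and all its elements are thick and have finite energy. We identify a density with its measure. The proof below compares metric entropies, a method used for non-controllability in~\cite{Shirikyan}.

\begin{thm}\label{thm:smooth}
Let $m_*$ be compactly supported. The set of densities $g\in\mathscr X$ to which some trajectory of some uniformly smooth system converges exponentially from $m_*$ is meagre in $\mathscr X$.
\end{thm}

\begin{proof}
For positive integers $n$ and $n'$, put $k=4n(n+2)$. Let $\mathscr Z$ be the set of $g\in\mathscr X$ for which there is a trajectory from $m_*$ with $W_2(m_t,g)\le ne^{-t/n}$, whose velocity field $v(t,x)$ is $n$-Lipschitz in $x$, satisfies $|v(t,0)|\le n$, and has derivatives of orders $2,\dots,k$ in $x$ bounded by $n'$. It suffices to show that each of these countably many sets is nowhere dense. Suppose that $\mathscr Z$ is dense in a ball around $g_0$. In this proof, constants may depend on everything except the large integer $T$ and the choice of elements of $\mathscr Z$.

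\textbf{Many separated targets.} Fix $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$, $\int\chi=0$ and $c_\chi=\int\chi^2>0$. Put $N=\lceil e^{T/(2n)}\rceil$. For signs $\sigma=(\sigma_i)$ indexed by $i\in\{0,\dots,N-1\}^d$, let $\phi_\sigma(x)=\sum_i\sigma_i\chi(Nx-i)$. By the Gilbert--Varshamov bound, there are at least $e^{N^d/8}$ sign vectors, any two of which differ in at least $N^d/4$ places.

Fix a small $a>0$, and put $a_1=ac_\chi/16$. For each of these vectors, choose $g_\sigma\in\mathscr Z$ within $2a_1$ of $g_0+a\phi_\sigma$. For $\sigma\ne\sigma'$, the function $\psi=(\phi_\sigma-\phi_{\sigma'})/2$ is bounded by $1$ and is $CN$-Lipschitz on $\rd$. Moreover,
\begin{equation}\label{eq:sep}
\int\psi\,(g_\sigma-g_{\sigma'})\,dx\ge2a\int\psi^2dx-4a_1\ge4a_1 .
\end{equation}

\textbf{Few flows.} Let $\flow_t$ be the flow associated with some $g\in\mathscr Z$. The $m_*$-measure of the set where $\dist(\flow_i(x),[0,1]^d)>1$ is at most $n^2e^{-2i/n}$. We sum this over all large integers $i$ and use the compact support of $m_*$ for the others. This gives a radius $R$, common to all $g\in\mathscr Z$, such that
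\[
m_*\big\{x:\ |\flow_i(x)|\le R\text{ for all }i=0,1,\dots\big\}\ge1-a_1 .
\]
The maps $\flow_{i+1}\circ\flow_i^{-1}$ lie in a bounded subset of $C^k(\ball_R(0);\rd)$. By the Kolmogorov--Tikhomirov estimate~\cite{KT}, such a subset splits into at most $\exp(C\eta^{-d/k})$ classes of uniform diameter at most $\eta$. Take $\eta=e^{-(n+2)T}$. The number of possible sequences of classes for $i=0,\dots,T-1$ is at most $\exp(CTe^{dT/(4n)})$. For large $T$, this is less than $e^{N^d/8}$.

Hence, the flows $\flow$ and $\flow'$ of two different targets $g_\sigma$ and $g_{\sigma'}$ have the same sequence of classes. If $|\flow_i(x)|\le R$ for all $i$, then
\[
|\flow_{i+1}(x)-\flow'_{i+1}(x)|\le\eta+e^n|\flow_i(x)-\flow_i'(x)|\qquad(i<T),
\]
and so $|\flow_T(x)-\flow_T'(x)|\le T\eta e^{nT}\le e^{-T}$. Therefore,
\[
\int\psi\,(g_\sigma-g_{\sigma'})\,dx\le CN\big(2ne^{-T/n}+e^{-T}\big)+2a_1 .
\]
For large $T$, this contradicts~\eqref{eq:sep}.
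\end{proof}

\begin{thebibliography}{99}
\bibitem{Volkov} A.~Volkov, ``Stabilization of solutions of the controlled non-local continuity equation,'' arXiv:2504.05935, 2025.
\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{AV} Yu.~V. Averboukh and A.~M. Volkov, ``Lyapunov stability of an equilibrium of the nonlocal continuity equation,'' \emph{Sb. Math.}, vol.~216, pp.~140--167, 2025.
\bibitem{DMR} M.~Duprez, M.~Morancey, and F.~Rossi, ``Approximate and exact controllability of the continuity equation with a localized vector field,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.
\bibitem{RBZ} D.~Ruiz-Balet and E.~Zuazua, ``Neural ODE control for classification, approximation, and transport,'' \emph{SIAM Rev.}, vol.~65, 2023.
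\bibitem{PR} N.~Pogodaev and F.~Rossi, ``Trajectory stabilization of nonlocal continuity equations by localized controls,'' arXiv:2403.02837, 2024.
\bibitem{KMP} D.~Kalise, L.~M. Moschen, and G.~A. Pavliotis, ``Feedback control and local convexification of Wasserstein gradient flows,'' arXiv:2603.13588, 2026.
\bibitem{ECB} M.~Emerick, S.~P. Chhatoi, and B.~Bamieh, ``On distributed control of continuum swarms: Local controllers as differential operators,'' arXiv:2604.25187, 2026.
\bibitem{TRZM} P.~Tsimpos, Z.~Ren, J.~Zech, and Y.~Marzouk, ``Optimal scheduling of dynamic transport,'' arXiv:2504.14425, 2025.
\bibitem{CLLS} J.~Cheng, Q.~Li, T.~Lin, and Z.~Shen, ``Deep learning and the rate of approximation by flows,'' arXiv:2603.15363, 2026.
\bibitem{ACM} G.~Alberti, G.~Crippa, and A.~L. Mazzucato, ``Exponential self-similar mixing by incompressible flows,'' \emph{J. Amer. Math. Soc.}, vol.~32, 2019.
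\bibitem{DKK} D.~Dolgopyat, V.~Kaloshin, and L.~Koralov, ``Sample path properties of the stochastic flows,'' \emph{Ann. Probab.}, vol.~32, pp.~1--27, 2004.
\bibitem{CF} D.~Calegari and M.~H. Freedman, ``Distortion in transformation groups,'' \emph{Geom. Topol.}, vol.~10, 2006.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{Strassen} V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
\bibitem{Barron} A.~R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, 1993.
\bibitem{Averboukh} Yu.~Averboukh, ``Krasovskii--Subbotin approach to mean field type differential games,'' \emph{Dyn. Games Appl.}, vol.~9, 2019.
\bibitem{BJR} G.~Bouchitt\'e, C.~Jimenez, and M.~Rajesh, ``A new $L^\infty$ estimate in optimal mass transport,'' \emph{Proc. Amer. Math. Soc.}, vol.~135, 2007.
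\bibitem{JR} H.~Jylh\"a and T.~Rajala, ``$L^\infty$ estimates in optimal mass transportation,'' \emph{J. Funct. Anal.}, vol.~270, 2016.
\bibitem{Shirikyan} A.~Shirikyan, ``Euler equations are not exactly controllable by a finite-dimensional external force,'' \emph{Phys. D}, vol.~237, 2008.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, no.~2, 1959.
\end{thebibliography}
\end{document}
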